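\documentclass[onecolumn,notitlepage,amsmath,amssymb,aps]{revtex4-2}
\usepackage{bm}
\usepackage{tcolorbox}
\newcommand{\bp}{\boldsymbol{\pi}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bo}{\mathbf{0}}
\newcommand{\Nn}{N_\text{n}}
\newcommand{\Ne}{N_\text{e}}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title{A short proof of the turning-point limit on the expressivity of driven Markov networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A biochemical network can act as a classifier, with driving forces as inputs and steady-state occupancies as outputs. For finite connected Markov networks with two-way edges, Floyd, Dinner, Murugan and Vaikuntanathan stated the following limit. When one input force drives $M$ edges, the largest possible number of turning points of a non-constant occupancy is $0$ for $M=1$ and $2M-1$ for $M>1$. We give a short and complete proof. The case $M=1$ follows from a known rank-one argument. The bound $2M-1$ follows from one derivative identity and Rolle's theorem, which replace an invalid step in the original preprint. An explicit network on $M+2$ nodes attains the bound for every $M>1$. The same tools show that $K$ driven edges can store at most $K+1$ classes, provided each class must put more than half of the probability on its own output node.
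\end{abstract}

\maketitle

\section{Introduction}

Cells sort chemical signals into discrete responses, and the kinetic schemes that do the sorting are often modeled as Markov jump processes. The shape of the steady-state response then decides which tasks are feasible. A threshold needs only a monotonic response, a band-pass filter needs one turning point, and each further band needs two more. Floyd, Dinner, Murugan and Vaikuntanathan \cite{FDMV} found that the number of turning points is limited, however large the network, by the number $M$ of edges on which the input acts. Their turning-point law, Equation 4 of Ref.~\cite{FDMV}, combines their two central findings: one driven edge forces monotonicity, and several driven edges lift this constraint.

The original argument has three parts. Monotonicity is imported from Ref.~\cite{FDV}, where it is proved by a bijection between pairs of spanning trees, using the tree surgery of Ref.~\cite{OGH}. The bound $2M-1$ comes from a polynomial calculation which, as we explain below, rests on a false identity. Attainment is checked by numerical search for $M=2$ and $3$. The first part has since been clarified by work on mutual linearity \cite{HDLP,BS}, which Aslyamov and Esposito \cite{AE26} derive in a few lines from Schweitzer's perturbation identity \cite{Sch}, and which Blom and Thiele \cite{BT} extend to occupancies under several perturbed edges. These linear relations do not count turning points for $M>1$.

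Here we prove the whole law by elementary means, with no tree bijections and no numerics. The main step is to compare a ratio of polynomials $f/g$ with the ratio $f'/g'$, which has lower degree. The auxiliary function that makes this comparison is borrowed from Pinelis's l'Hospital rules for monotonicity and oscillation \cite{Pin} (see also Ref.~\cite{Kwong}). The proof consists of Sections \ref{secmono} and \ref{secrolle} and one example in Supplementary Section \ref{sifan}. The other sections are not needed for it. They apply the same tools to the limits of Ref.~\cite{FDMV} on classes, degrees of freedom and sharpness.

\section{One driven edge gives a monotonic response}\label{secmono}

We consider a finite connected graph with $\Nn$ nodes and $\Ne$ edges. Each edge carries positive rates in both directions, $W_{ij}$ being the rate from $j$ to $i$, and the columns of the rate matrix $\bW$ sum to zero. There are $D$ inputs $\bF=(F_1,\ldots,F_D)$, each driving its own set of $M$ oriented edges. If input $a$ drives $j\to i$, then $W_{ij}$ is multiplied and $W_{ji}$ is divided by $y_a=e^{F_a/2}$. The kernel of $\bW(\bF)$ is spanned by the positive, normalized steady state $\bp(\bF)$, which is given by the classical formula in Box 1.

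\begin{tcolorbox}[colback=white,title=Box 1: The matrix-tree theorem]
Direct a spanning tree toward node $k$ and multiply its rates. Let $z_k$ be the sum of these products over all spanning trees. The matrix-tree theorem \cite{Schnak} states that
\begin{equation}
\pi_k=\frac{z_k}{Z},\qquad Z=\sum_l z_l. \label{eqtree}
\end{equation}
In matrix form it reads $\adj(-\bW)=\bz\mathbf{1}^{\mathsf T}$, where $\adj$ is the adjugate. A tree uses each edge at most once, so
\begin{equation}
z_k(\bF)=\sum_{\mu\in\{-M,\ldots,M\}^D}\zeta^k_\mu\,y_1^{\mu_1}\cdots y_D^{\mu_D},\qquad \zeta^k_\mu\geq0. \label{eqzeta}
\end{equation}
\end{tcolorbox}

We vary one input $F$, write $y=e^{F/2}$, and absorb any other inputs into the fixed rates.

\medskip
\noindent\textbf{Theorem (turning-point law).} \emph{Let $R$ be the largest number of real zeros of $\partial\pi_k/\partial F$, over all such networks in which $F$ drives $M$ edges, all positive rates, and all nodes $k$ for which $\pi_k(F)$ is not constant. Then}
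\begin{equation}
R=\begin{cases}0 & M=1,\\ 2M-1 & M>1.\end{cases} \label{eqR}
\end{equation}

Constant occupancies do occur and must be excluded. An example is the node opposite the driven edge of a triangle whose undriven rates are all equal.

We begin with the known confinement of the steady state to an affine subspace \cite{Sch,BS,AE26,BT}, which holds for any $M$ and $D$. For a driven edge $j\to i$ put $\bb_{ij}=\be_i-\be_j$, where the $\be_i$ are coordinate vectors. The matrix $\bW(\bo)$ maps the zero-sum vectors bijectively to themselves, because its kernel is spanned by a vector of sum one. Let $\bu_{ij}$ be the zero-sum solution of $\bW(\bo)\bu_{ij}=\bb_{ij}$. Changing the rates of an edge only changes the flow between its two ends, so
\[
\bW(\bo)[\bp(\bF)-\bp(\bo)]=[\bW(\bo)-\bW(\bF)]\bp(\bF)
\]
is a linear combination of the $\bb_{ij}$. Hence there are scalars $s_{ij}(\bF)$ with
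\begin{equation}
\bp(\bF)=\bp(\bo)+\sum_{\text{driven }ij}s_{ij}(\bF)\,\bu_{ij}. \label{eqaffine}
\end{equation}

For a single driven edge this gives $\partial_F\bp=s'(F)\,\bu$ with $\bu$ fixed. Differentiating $\bW\bp=\bo$, as in Ref.~\cite{AE24}, gives
\begin{equation}
\bW\,\partial_F\bp=-\tfrac12\,(W_{ij}\pi_j+W_{ji}\pi_i)\,\bb_{ij}\neq\bo,
\end{equation}
so $s'$ never vanishes. Thus $\partial_F\pi_k=s'(F)u_k$ is zero either everywhere or nowhere. This proves Equation \ref{eqR} for $M=1$.

\section{Rolle's theorem limits the gain from input promiscuity}\label{secrolle}

For $M>1$, the upper bound uses only the degrees and the signs in Equation \ref{eqzeta}.

\medskip
\noindent\textbf{Lemma.} \emph{Let $g$ be a polynomial of degree $n\geq1$ with non-negative coefficients, and let $f$ be a real polynomial of degree at most $n$. If $f/g$ is not constant, then $(f/g)'$ has at most $n-1$ zeros in $(0,\infty)$.}

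\medskip
\noindent\emph{Proof.} Both $g$ and $g'$ are positive on $(0,\infty)$. There the function $H=g\,f'/g'-f$ satisfies
\begin{equation}
H=\frac{g^2}{g'}\left(\frac{f}{g}\right)',\qquad H'=g\left(\frac{f'}{g'}\right)'. \label{eqH}
\end{equation}
By the first equation, it suffices to count the zeros of $H$. If $f'/g'$ is constant, as it must be when $n=1$, then $H$ is a non-zero constant. Otherwise the pair $f',g'$ satisfies the hypotheses with $n-1$ in place of $n$. By induction $H'$ has at most $n-2$ zeros, and by Rolle's theorem $H$ has at most $n-1$. \hfill$\square$

\medskip
By Box 1, $\pi_k=f/g$, where $f=y^Mz_k$ and $g=y^MZ$ are polynomials in $y$ with non-negative coefficients and $\deg f\leq\deg g\leq2M$. Since $\partial_F=(y/2)\partial_y$, the lemma gives $R\leq2M-1$.

To attain the bound we use each driven edge twice. As $F$ increases, its backward rate first switches off, and much later its forward rate switches on. In Supplementary Section \ref{sifan} we arrange these $2M$ events so that they move one occupancy alternately down and up, which completes the proof of Equation \ref{eqR}.

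The derivation in Ref.~\cite{FDMV} uses instead the identity $f/f'=y+f(0)/f'$, which fails for every polynomial of degree at least two. It also makes no use of the signs of the coefficients, and without them the lemma is false. For example, $(y-2)/[1+(y-2)^2]$ has $n=2$ but turns at both $y=1$ and $y=3$.

\section{The number of driven edges limits the number of classes}

In a one-hot encoding, an input from class $\rho$ should put nearly all of the probability on output node $\rho$. We require less, and say that a network stores $C$ classes if there are distinct nodes $\rho=1,\ldots,C$ and inputs $\bF^\rho$ with $\pi_\rho(\bF^\rho)>1/2$. With $K=MD$ driven edges,
\begin{equation}
C\leq K+1. \label{eqC}
\end{equation}
Indeed, the $C\times C$ matrix with entries $\pi_{\rho'}(\bF^\rho)$ is strictly diagonally dominant and hence invertible. The vectors $\bp(\bF^\rho)$ are therefore linearly independent, while Equation \ref{eqaffine} places them in the span of $K+1$ vectors.

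Equality holds for a path on the nodes $0,\ldots,K$ with every edge driven. Give $m-1\to m$ the rate $y_a$ and $m\to m-1$ the rate $e^{L(2m-1)}/y_a$, where $a$ is the input assigned to that edge. Setting all inputs equal to $2L\rho$ yields $\pi_m\propto e^{-L(m-\rho)^2}$, which concentrates on node $\rho$ for large $L$.

For $M=1$ and $D=2$, Equation \ref{eqC} rules out four classes wherever they are placed in input space. Reference \cite{FDMV} observed this failure and explained it by comparing the number of degrees of freedom with the number of inequalities to be met. The choice of criterion matters here. The Supplementary Material of Ref.~\cite{FDMV} asks only that the correct output be the most probable node in each of the four limits $F_1,F_2\to\pm\infty$, and under that criterion the impossibility claim is false. Supplementary Section \ref{sieight} gives a counterexample, which also shows that our threshold $1/2$ cannot be lowered.

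The degrees of freedom can also be counted directly. For $M=1$, the number of independent functions among the coefficients $\zeta^k_\mu$ obeys
\begin{equation}
n_\text{d.o.f.}\leq\min\bigl(2\Ne,\,(D+1)\Nn\bigr). \label{eqdof}
\end{equation}
On a complete graph whose input edges share no node, $n_\text{d.o.f.}=(D+1)\Nn$ if $\Nn>2D$ or $(\Nn,D)=(4,2)$. We prove both statements in Supplementary Section \ref{sidof}. The cases $D=1$ and $D=2$ give the maxima $2\Nn$ and $3\Nn$ of Ref.~\cite{FDMV}.

\section{The range of tree exponents limits sharpness}

Let $D=1$, let $M_\text{min}$ and $M_\text{max}$ be the extreme powers of $y$ in $Z$, and put $M_R=M_\text{max}-M_\text{min}$. The sharpness bound of Ref.~\cite{FDMV}, obtained there by successive optimizations, follows from the averaging idea of Owen and Horowitz \cite{OH}. Both $\partial_F\ln z_k$ and $\partial_F\ln(Z-z_k)$ are weighted averages of numbers in $[M_\text{min}/2,M_\text{max}/2]$, so
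\begin{equation}
|\partial_F\pi_k|=\pi_k(1-\pi_k)\,\bigl|\partial_F\ln z_k-\partial_F\ln(Z-z_k)\bigr|\leq\frac{M_R}{8}.
\end{equation}
If the coefficients are treated as free, as in Ref.~\cite{FDMV}, equality holds at $F=0$ for $z_k=y^{M_\text{max}}$ and $Z-z_k=y^{M_\text{min}}$.

\section{Discussion}

The two cases of the turning-point law have different causes. With one driven edge, the steady state moves along a fixed line and never stops. With several, the limit comes from the positivity of the tree weights, which allows the denominator to be differentiated repeatedly without acquiring a positive root. Neither argument needs the quadratic identities among tree sums derived in Ref.~\cite{FDV}.

Our treatment of $M=1$ rearranges known arguments \cite{AE24,BS,AE26}. What we add to the turning-point law is the short derivation of the upper bound and its attainment for every $M>1$. All of our comparisons with Ref.~\cite{FDMV}, including the corrections, concern the September 2024 preprint. We recall that the journal version refers to an outside proof of the polynomial bound. We have not examined that proof, and we claim no priority for the lemma itself.

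\section{Methods}

\subsection{Rates}
Reference \cite{FDMV} writes the undriven rates as $W_{ij}=e^{E_j-B_{ij}+F_{ij}/2}$, with $B_{ij}$ symmetric and $F_{ij}$ antisymmetric. Any positive rates have this form, with $E_j=0$, $B_{ij}=-\frac12\ln(W_{ij}W_{ji})$ and $F_{ij}=\ln(W_{ij}/W_{ji})$. Our examples therefore belong to the same model.

\subsection{Degrees of freedom}
We define $n_\text{d.o.f.}$ as the generic rank, equivalently the maximal rank, of the Jacobian of the polynomial map from the $2\Ne$ rates at $\bF=\bo$ to the coefficients $\zeta^k_\mu$. This is the rank evaluated numerically in Ref.~\cite{FDMV}.

\clearpage
\begin{center}
\textbf{\Large Supplementary Material}
\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{A network with $2M-1$ turning points}\label{sifan}

Let $M\geq2$. Take a path on the nodes $0,\ldots,M$ and join each of them to a hub $h$, which is the output. The rate $h\to m$ is $1$ and the rate $m\to h$ is $1/t_m$, where
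\[
(t_0,t_1,t_2,t_3,t_4,t_5,\ldots)=(3,4,1,2,1,2,\ldots)
\]
continues with alternating $1$ and $2$. The differences $\delta_m=t_m-t_{m-1}$ alternate in sign, starting with $\delta_1>0$. For $m=1,\ldots,M$, the input drives edge $m$ of the path, with rates
\[
W_{m-1,m}=L^{m}/y\quad\text{(backward)},\qquad W_{m,m-1}=y/L^{M+\sigma(m)}\quad\text{(forward)}.
\]
Here $\sigma(m)$ is the position of $m$ in the list $(1,2,\ldots,M)$ if $M$ is even, and in the list $(2,\ldots,M,1)$ if $M$ is odd.

Fix $n\in\{0,\ldots,2M\}$, set $y=L^{n+1/2}$, and let $L\to\infty$. Every driven rate tends to $0$ or to $\infty$, and we call the latter transitions fast. For $n\leq M$ these are the backward transitions on edges $n+1,\ldots,M$. For $n\geq M$ they are the forward transitions on the first $n-M$ edges of the list. Following fast transitions from node $m$ leads to a unique final node $d(m)$, its destination.

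Let $T_m$ be the mean time to reach $h$ from $m$. A visit to the hub lasts $1/(M+1)$ on average, and the excursion after it lasts $\sum_mT_m/(M+1)$. This and conditioning on the first jump give
\begin{equation}
\frac1{\pi_h}=1+\sum_mT_m,\qquad \frac{T_m}{t_m}+\sum_{m'}W_{m'm}(T_m-T_{m'})=1,
\end{equation}
where $m'$ runs over the neighbors of $m$ on the path. Every rate into the hub is at least $1/4$, so $0\leq T_m\leq4$. The second equation then shows that $T_m\to t_m$ if $m$ has no fast exit, and that $T_m-T_{m'}\to0$ if $m\to m'$ is fast. Therefore
\begin{equation}
\frac{1}{\pi_h}\to1+S_n,\qquad S_n=\sum_mt_{d(m)}.
\end{equation}

Each increase of $n$ by one switches a single edge $m$. This moves the destination of a non-empty set of nodes from $m-1$ to $m$ and changes no other destination. The only exception is the last step for odd $M$, which moves the destination of node $0$ from $0$ to $M$. The $2M$ increments $S_n-S_{n-1}$ thus have the signs of
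\[
\begin{array}{ll}
\delta_1,\ldots,\delta_M,\ \delta_1,\ldots,\delta_M & (M\text{ even}),\\[2pt]
\delta_1,\ldots,\delta_M,\ \delta_2,\ldots,\delta_M,\ t_M-t_0\quad & (M\text{ odd}).
\end{array}
\]
Both sequences alternate, since $\delta_M<0$ for even $M$, while $\delta_M>0$ and $t_M-t_0=-1$ for odd $M\geq3$. For example, $S=(9,11,8,9,3)$ for $M=2$ and $S=(12,15,9,10,7,9,8)$ for $M=3$.

For a sufficiently large finite $L$, the increments of $\pi_h$ between these $2M+1$ inputs also alternate. By the mean value theorem, $\partial_F\pi_h$ takes alternating signs at $2M$ successive points, so it has at least $2M-1$ zeros. \hfill$\square$

\section{Four classes under the most-probable-node criterion}\label{sieight}

Take nodes $a_\pm$ and $b_\pm$, and four output nodes $st$ with $s,t\in\{+,-\}$. The driven transitions $a_-\to a_+$ and $b_-\to b_+$ have rates $y_1$ and $y_2$, with reverse rates $1/y_1$ and $1/y_2$. Join output $st$ to $a_s$ and to $b_t$, each edge having rate $1$ into the output and rate $\epsilon\leq1/2$ out of it.

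Probability balance at an output, and across the boundary of each driven pair, gives
\[
2\epsilon\,\pi_{st}=\pi_{a_s}+\pi_{b_t},\qquad
\pi_{a_+}+\pi_{a_-}=\pi_{b_+}+\pi_{b_-}=\frac\epsilon2\sum_{s,t}\pi_{st}.
\]
By normalization, each pair has total probability $\epsilon/(2+2\epsilon)$. Now let $F_1\to s\infty$ and $F_2\to t\infty$. The nodes $a_{-s}$ and $b_{-t}$ have diverging exit rates and bounded inflow, so their occupancies vanish. Hence $\pi_{st}\to1/(2+2\epsilon)$, and every other occupancy tends to at most half of this value. Each output is thus the most probable node in its own limit, with an occupancy that approaches $1/2$ as $\epsilon\to0$.

\section{Counting degrees of freedom for $M=1$}\label{sidof}

\subsection{Derivation of Equation \ref{eqdof}}

Let input $a$ drive $j_a\to i_a$ with forward rate $\alpha_ay_a$ and backward rate $r_a\alpha_a/y_a$. Write $\bb_a$ and $\bu_a$ for the vectors of Section \ref{secmono} on this edge, and put
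\[
\bv_a=\alpha_a\bu_a,\qquad \bc_a=(y_a-1)\,\be_{j_a}-r_a(y_a^{-1}-1)\,\be_{i_a}.
\]
Below, $\bW$, $\bz$ and $Z$ without arguments are evaluated at $\bF=\bo$. Since $\bW\bv_a=\alpha_a\bb_a$, we have $\bW(\bF)=\bW(\mathbf I+\sum_a\bv_a\bc_a^{\mathsf T})$. Taking adjugates and using Box 1,
\begin{equation}
\bz(\bF)=\adj\Bigl(\mathbf I+\sum_a\bv_a\bc_a^{\mathsf T}\Bigr)\,\bz. \label{eqadj}
\end{equation}
Every $\zeta^k_\mu$ is therefore a polynomial in the data $(\bz,\bv_a,r_a)$. Each $\bv_a$ has zero sum, so the data consist of $\Nn+D(\Nn-1)+D=(D+1)\Nn$ numbers. As there are only $2\Ne$ rates, Equation \ref{eqdof} follows. The inequality can be strict on sparse graphs: on a tree each $z_k$ is a single monomial, and $n_\text{d.o.f.}\leq\Nn$.

\subsection{Equality on complete graphs}

The data can be recovered from the coefficients. If only $F_a$ is non-zero, Equation \ref{eqadj} reads $\bz(\bF)=(1+\bc_a\cdot\bv_a)\bz-(\bc_a\cdot\bz)\bv_a$. Summing its components identifies the first factor as $Z(\bF)/Z$, so
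\[
\frac{Z(\bF)}{Z}\,\bz-\bz(\bF)=(\bc_a\cdot\bz)\,\bv_a.
\]
The coefficients of $y_a$ and $y_a^{-1}$ on the right are $z_{j_a}\bv_a$ and $-r_az_{i_a}\bv_a$. Since $\bv_a\neq\bo$, the data are rational functions of the $\zeta^k_\mu$. Hence $n_\text{d.o.f.}$ equals the generic rank of the map from rates to data. We now assume that the graph is complete and that the input edges share no node. The vectors $\bz,\bv_1,\ldots,\bv_D$ are linearly independent, because the $\bb_a$ are.

Suppose first that $\Nn>2D$, and choose a node $q$ on no input edge. Row $q$ of $\bW$ annihilates $\bz$ and every $\bv_a$ but has no zero entry. Thus $\bz,\bv_1,\ldots,\bv_D,\be_l$ are independent for every $l$. Given nearby data $(\tilde\bz,\tilde\bv_a,\tilde r_a)$, consider the conditions
\[
\tilde\bW\tilde\bz=\bo,\qquad \tilde\bW\tilde\bv_a=\alpha_a\bb_a,\qquad \tilde W_{i_aj_a}=\alpha_a,\qquad \tilde W_{j_ai_a}=\tilde r_a\alpha_a.
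\]
Each row has at most one prescribed entry, so its conditions are independent and can be met by a small change in that row of $\bW$. Do this for every row except $q$, and define row $q$ so that the columns sum to zero. Its conditions then hold automatically, because each $\bb_a$ has zero sum. The off-diagonal entries remain positive, so $\tilde\bW$ is a rate matrix with data $(\lambda\tilde\bz,\tilde\bv_a,\tilde r_a)$ for some $\lambda>0$. Rescaling all rates sets $\lambda=1$ without changing $\tilde\bv_a$ or $\tilde r_a$. The image of the map thus contains an open set, and by Sard's theorem its maximal rank is $(D+1)\Nn$.

Suppose finally that $(\Nn,D)=(4,2)$. The sum $\boldsymbol\ell$ of rows $i_1$ and $j_1$ of $\bW$ has no zero entry and spans the annihilator of $\bz,\bv_1,\bv_2$. Let $\tilde\bW$ have the same data as $\bW$, and put $\lambda_a=\tilde\alpha_a/\alpha_a$. If $k$ is an end of input edge $a$, then row $k$ of $\tilde\bW-\lambda_a\bW$ lies in this annihilator and has a zero entry at the other end of the edge. That row is therefore zero. Summing the rows of $\tilde\bW$ gives $(\lambda_1-\lambda_2)\boldsymbol\ell=\bo$, so $\tilde\bW=\lambda_1\bW$, and $\tilde\bz=\bz$ forces $\lambda_1=1$. The map is injective on the $12$ rates, so by the constant rank theorem its maximal rank is $12=3\Nn$. \hfill$\square$

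\end{document}
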